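\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{mainthm}{Main Theorem}
\newdefinition{rem}{Remark}[section]
\newcommand{\lct}{\operatorname{lct}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\OO}{\mathcal O}
\newcommand{\TT}{\mathcal T}
\newcommand{\DD}{\mathfrak D}

\begin{document}
\begin{frontmatter}
\title{Exact Local Learning Coefficients of Three-Layer Neural Networks of Moderate Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurumadani recently bounded the local learning coefficient of a three-layer neural network from above, at the parameter where all redundant hidden units vanish. We determine this coefficient when the width is comparable to the input and output dimensions, and for much larger widths as well.

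Suppose that there are $N$ inputs, $M$ outputs and $h$ redundant units, that the activation function is analytic with $\sigma(0)=0\ne\sigma'(0)$, and that its first nonlinear term has degree $m$. The redundant units then contribute $\frac12\min\{Mh,(Nh+(m-1)R)/m\}$, where $R/2$ is the learning coefficient of the linear network of the same shape. We prove this for $h\le M+N$, apart from finitely many pairs $(N-M,h)$ when $m=2$, and further up to an explicit width of order $MN^{m-1}$. For $M\ge N$ this order is optimal.

The formula shows that the earlier bound can be strict by an amount quadratic in the dimensions. It applies to $\tanh$ and swish, and to polynomial activation functions even when the true network has hidden units. For odd non-polynomial activation functions and $M>N$, we also obtain the global learning coefficient for widths up to order $MN$.
\end{abstract}
\begin{keyword}
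three-layer neural networks \sep singular learning theory \sep real log canonical threshold \sep Vandermonde matrix type singularities
\end{keyword}
\end{frontmatter}

\section{Introduction}
In a singular statistical model, the learning coefficient takes the place of half the number of parameters in the expansion of the Bayesian free energy \cite{Wat}. Its value is needed for the criterion sBIC \cite{DP}, and its local version is estimated numerically as a measure of the complexity of trained networks \cite{Lau}. Exact values for networks of realistic shape are useful for both purposes.

For three-layer linear networks the value was found by Aoyagi and Watanabe \cite{AW}; see \cite{Arcs} for a proof using arcs. Nonlinear activation functions lead to Vandermonde matrix type singularities. For these, Aoyagi obtained exact values when there is one input \cite{A09} or there are only a few hidden units, and upper bounds in general \cite{A13,A19}. Graziani \cite{Gra} computed the coefficient of polynomial networks when the parametrization has maximal rank at every realization parameter.

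The closest work is that of Kurumadani \cite{Ku}, who gave an upper bound for general analytic activation functions in the form of a counting rule. His resolution covers only a region where a certain Jacobian has full rank. He leaves open what the remaining region contributes, and also the case of polynomial activation functions with a nonzero true network. To our knowledge, no exact value was known for a nonlinear network whose input dimension, output dimension and number of redundant units grow in proportion.

We find the exact value in that regime and well beyond it. The upper bound is elementary, and candidates of the same form occur in Aoyagi's work. The new part is the lower bound, which accounts for every rank-degenerate locus without constructing a resolution.

We first transpose the defining equations, so that the input weights become common zeros of one polynomial map. This uses the Smith normal form along arcs, as in \cite{Doc,BM}, and is an algebraic version of the passage to moments in Tarry's problem \cite{ACK}. We then differentiate the equations along an arbitrary divisorial valuation. The result is a counting problem with $N$ nested budgets in place of the single budget of \cite{Ku}.

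Section~\ref{sec:main} states the Main Theorem and Section~\ref{sec:appl} applies it. Section~\ref{sec:proof} gives the proof, with two estimates deferred to the appendices. Section~\ref{sec:concl} lists what remains open.

\subsubsection*{Notation and assumptions}
We use the model of \cite{Ku}:
\[
 Y=A\sigma(BX)+\mathcal N,\qquad A\in\mathbb R^{M\times H},\quad B\in\mathbb R^{H\times N}.
\]
The input $X$ has compact support, and $\mathcal N$ is independent standard normal noise. The columns of $A$ are $a_i=(a_{k,i})_k$ and the rows of $B$ are $b_i^\top$. The true network has $H^*<H$ units $(a_i^*,b_i^*)$, with every $a_i^*\ne0$. Put
\[
 h:=H-H^*,\qquad r:=(M+N)H^*.
\]
The function $\sigma$ is real analytic and nonlinear, with $\sigma(0)=0$ and $\sigma'(0)\ne0$. Let $m\ge2$ be the least integer above $1$ with $\sigma^{(m)}(0)\ne0$.

The Kullback--Leibler divergence is
$K=\frac12\mathbb E\|A\sigma(BX)-A^*\sigma(B^*X)\|^2$.
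The local learning coefficient $\lambda_P$ at a zero $P$ of $K$ is characterized by
\begin{equation}\label{eq:vol}
 \operatorname{Vol}\{w\in W: K(w)\le\varepsilon^2\}=\varepsilon^{2\lambda_P+o(1)}\qquad(\varepsilon\to0)
\end{equation}
for small neighborhoods $W$ of $P$ \cite[Chapter 7]{Wat}. The learning coefficient $\lambda$ is the infimum of $\lambda_P$ over the zeros of $K$ in a compact parameter set.

At the point $P_1$, the first $H^*$ units take their true values and all other weights are zero. When $H^*\ge1$, the point $P_2$ differs from $P_1$ in that $b_i=b^*_{H^*}$ for $i>H^*$. Both are assumed to be interior points of the parameter set.

We write $g$ for a multi-index and $z_+=\max\{z,0\}$. The complex log canonical threshold of an ideal $I$ is $\lct I$, and its local version at the origin is $\lct_0I\ge\lct I$. Thresholds increase with the ideal, and they add for sums of ideals in disjoint variables. For a polynomial ideal on $\mathbb C^d$,
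\begin{equation}\label{eq:lct}
 \lct I=\inf_v\frac{\mathcal A(v)}{v(I)}
 =\inf_{n\ge1}\frac1n\operatorname{codim}\{w\in(\mathbb C[\varpi]/\varpi^n)^d: I(w)=0\}.
\end{equation}
Here $v$ runs over divisorial valuations with $v(I)>0$ and $\mathcal A(v)$ is the log discrepancy. The second equality is Musta\c t\u a's theorem \cite{Mus}.

\begin{lem}\label{lem:degen}
Let $G_1,\dots,G_q$ be nonzero real analytic functions near $P=0$ with $\sum G_i^2\le CK$. Give the coordinates nonnegative integer weights, and let $G_i^0$ be the part of $G_i$ of lowest weight. Then $2\lambda_P\ge\lct_0(G_1^0,\dots,G_q^0)$.
\end{lem}
\begin{proof}
The real threshold of the ideal $(G_i)$ is at most $2\lambda_P$. It is at least the complex threshold, since it is the minimum over only those divisors of a resolution that have real points \cite{Sai}. Weighted rescaling degenerates $(G_i)$ to $(G_i^0)$, and the complex threshold is lower semicontinuous \cite[Theorem 0.2]{DK}.
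\end{proof}

\section{Main Theorem}\label{sec:main}
Define
\[
 R(M,N,h):=\begin{cases}
 h\min\{M,N\} & \text{if } h\le|M-N|,\\
 MN-\lfloor (M+N-h)^2/4\rfloor & \text{if } |M-N|\le h\le M+N,\\
 MN & \text{if } h\ge M+N.
 \end{cases}
\]
By \cite{AW}, $R/2$ is the local learning coefficient of $\|AB\|^2$ at the origin, for $A\in\mathbb R^{M\times h}$ and $B\in\mathbb R^{h\times N}$. Put
\[
 \Gamma_m(M,N,h):=\frac{Nh+(m-1)R(M,N,h)}{m},\qquad
 \Lambda_m:=\min\{Mh,\Gamma_m\}.
\]
We call $(M,N,h)$ \emph{$m$-admissible} if one of the following holds.
\begin{itemize}
 \item[(a)] $h\le M+N$. When $m=2$, we exclude the triples that satisfy both $1\le N-M\le10$ and $h\le77$.
 \item[(b)] $M+N\le h\le\frac12(1-m^{-1/2})^2N\max\{M,N\}$.
 \item[(c)] $m\ge3$ and $M+N\le h\le\frac{mM}{2N}\binom{\lfloor N/6\rfloor+m-1}{m}$.
\end{itemize}

\begin{mainthm}
For all $M,N,h\ge1$ we have $2\lambda_{P_1}\le r+\Lambda_m(M,N,h)$. Suppose that $(M,N,h)$ is $m$-admissible and that the random variables
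\begin{equation}\label{eq:indep}
 \sigma(b_i^{*\top}X),\quad \sigma'(b_i^{*\top}X)X_j\quad(i\le H^*,\ j\le N),\qquad X^g\quad(|g|\in\{1,m\})
\end{equation}
are linearly independent. Then
\begin{equation}\label{eq:main}
 \lambda_{P_1}=\frac{(M+N)H^*}{2}+\frac12\min\left\{Mh,\ \frac{Nh+(m-1)R(M,N,h)}{m}\right\}.
\end{equation}
\end{mainthm}

\begin{rem}
In the counting rule of \cite{Ku}, the demand is $Mh$ and the budget is $Nh$. The first shelf holds $MN$ items of price $1$, and the second holds $M\binom{N+m-1}{m}$ items of price $m$. Until the second shelf is exhausted, the rule gives the right-hand side of \eqref{eq:main} with $N\min\{h,M\}$ in place of $R$.

Thus the bound of \cite{Ku} is exact for admissible $h\ge M+N-1$. It is strict whenever $M\ge N$ and $M-N+2\le h\le M+N-2$. Condition \eqref{eq:indep} is also weaker than the hypothesis of \cite{Ku}, which involves every degree occurring in $\sigma$.
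\end{rem}

\begin{rem}
Some restriction on $h$ is necessary. Let $M\ge N$, let $\sigma$ be non-polynomial, and assume the hypothesis of \cite{Ku}. For $h>M+M\binom{N+m-1}{m-1}$ the second shelf is exhausted, and the bound of \cite{Ku} falls below \eqref{eq:main}. For fixed $m$, the range $MN^{m-1}$ given by (b) and (c) therefore has the best possible order.
\end{rem}

\section{Learning coefficients of three-layer neural networks}\label{sec:appl}
In this section $X$ has a density that is positive near the origin.

\subsection{Non-polynomial activation functions}
If $b_i^*\ne0$ and $b_i^*\ne\pm b_j^*$ for $i\ne j$, then \eqref{eq:indep} is independent by Proposition~\ref{prop:indep}(1). We have $m=2$ for swish, GELU and $e^x-1$, and $m=3$ for $\tanh$, $\sin$ and $\arctan$. Range (b) extends at least to $N\max\{M,N\}/24$ in the first case and to $N\max\{M,N\}/12$ in the second.

For $M=N=h=d$ and $H^*=0$, the Main Theorem gives
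\[
 \lambda_{P_1}=\frac{d^2}{2}-\frac{m-1}{2m}\left\lfloor\frac{d^2}{4}\right\rfloor .
\]
For even $d$ this is $7d^2/16$ for swish and $5d^2/12$ for $\tanh$, while the bound of \cite{Ku} is $d^2/2$. Wider layers are covered too. For GELU with $M=N=768$, $H=3072$ and $H^*=0$, we get $\lambda_{P_1}=737280$.

The Main Theorem also controls the other realization parameters. The following result is proved in \ref{app:global}.

\begin{thm}\label{thm:global}
Let $\sigma$ be odd and non-polynomial, let the $b_i^*$ be as above, and let $(M,N,h)$ be $m$-admissible.
\begin{itemize}
 \item[(1)] If $H^*=0$, then $2\lambda=\Lambda_m(M,N,h)$.
 \item[(2)] Suppose that $H^*\ge1$, $M\ge2$, and $(M-1,N,h)$ is $2$-admissible. Put $\Gamma:=\min\{\Gamma_m(M,N,h),\Gamma_2(M-1,N,h)\}$. Then
 \[
  \min\{(M-1)h,\Gamma\}\le2\lambda-r\le\min\{Mh,\Gamma\}.
 \]
 In particular, $2\lambda=r+\Gamma$ whenever $\Gamma\le(M-1)h$. This is always the case when $M>N$.
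\end{itemize}
\end{thm}

\subsection{Polynomial activation functions}
If $H^*=0$, then \eqref{eq:indep} consists of distinct monomials and is independent. If $H^*\ge1$, it is independent when the $b_i^*$ are linearly independent and $\sigma$ has at least four nonzero terms, by Proposition~\ref{prop:indep}(2). In both cases \eqref{eq:main} holds for every admissible triple. For polynomial $\sigma$, \cite{Ku} gives an upper bound only when $H^*=0$ or $\sigma$ is linear.

\section{Proof of the Main Theorem}\label{sec:proof}
Let $\theta\in\mathbb R^r$ be the deviation of the first $H^*$ units from their true values. In this section, $A$, $B$, $a_i$ and $b_i$ refer to the $h$ redundant units only.

\subsection*{Step 1: The upper bound}
Near $P_1$ we have $\sqrt K\le C(|\theta|+|AB|+|A||B|^m)$. The set where $|\theta|,|A|\le\varepsilon$ has volume of order $\varepsilon^{r+Mh}$.

Next put $B=\varepsilon^{1/m}B'$, with $A$ and $B'$ in a fixed small ball. By \cite{AW}, the set where $|\theta|\le\varepsilon$ and $|AB'|\le\varepsilon^{1-1/m}$ has volume
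\[
 \varepsilon^{r+Nh/m+(1-1/m)R+o(1)}=\varepsilon^{r+\Gamma_m+o(1)}.
\]
On both sets $K=O(\varepsilon^2)$, so \eqref{eq:vol} gives the upper bound.

\subsection*{Step 2: Reduction to a polynomial ideal}
Define
\[
 F_{k,g}:=\sum_{i=1}^ha_{k,i}b_i^g,\qquad I_m(M,N,h):=(F_{k,g}: k\le M,\ |g|\in\{1,m\}).
\]
Let $\mathbf e_k$ be the standard basis of $\mathbb R^M$. The difference between the network and the true network is
\[
 \sum_{j=1}^r\theta_jD_j+\sum_{k}\sum_{|g|\in\{1,m\}}\frac{\sigma^{(|g|)}(0)}{g!}F_{k,g}X^g\mathbf e_k+O(|\theta|^2+|A||B|^{m+1}).
\]
Here the $D_j$ are the vectors $\sigma(b_i^{*\top}X)\mathbf e_k$ and $\sigma'(b_i^{*\top}X)X_la_i^*$. By \eqref{eq:indep} and $a_i^*\ne0$, the $D_j$ and $X^g\mathbf e_k$ are linearly independent in $L^2$.

Apply a dual family of bounded linear functionals. We obtain analytic functions of size $O(\sqrt K)$ that agree with $\theta_j$ and $F_{k,g}$ up to the displayed remainder. Give $\theta$ weight $m+1$, and give $A$ and $B$ weight $1$. The remainder then has weight at least $m+2$, so Lemma~\ref{lem:degen} yields
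\[
 2\lambda_{P_1}\ge r+\lct I_m(M,N,h).
\]
It remains to prove that
\begin{equation}\label{eq:goal}
 \lct I_m(M,N,h)\ge\Lambda_m(M,N,h)\quad\text{for $m$-admissible }(M,N,h).
\end{equation}

\subsection*{Step 3: Transposition and the estimate along a valuation}
Let $f=f_1+Q$ range over polynomial maps $\mathbb C^N\to\mathbb C^M$, with $f_1$ linear and $Q$ homogeneous of degree $m$. On the space of tuples $(f,b_1,\dots,b_h)$, let $J$ be the ideal generated by the components of $f(b_1),\dots,f(b_h)$.

\begin{lem}\label{lem:transpose}
We have $\lct I_m(M,N,h)=\lct J$. Moreover, $h^{-1}\lct I_m(M,N,h)$ is nonincreasing in $h$.
\end{lem}
\begin{proof}
Fix $b_1,\dots,b_h$ over $\mathbb C[\varpi]/\varpi^n$. The equations for $A$ are $M$ copies of the linear system with matrix $(b_i^g)$. Those for $f$ are $M$ copies of its transpose. By the Smith normal form, the two solution spaces have the same codimension. Stratify the $b_i$ by this codimension and use \eqref{eq:lct}.

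Next stratify the maps $f$ by the codimension $c$ of $\{b:f(b)=0\}$. A stratum of codimension $\kappa\ge0$ contributes $\kappa+hc$, and $(\kappa+hc)/h$ is nonincreasing.
\end{proof}

Put
\[
 \beta_j:=h-M+N+1-2j,\qquad N_0:=(N-M)_+,\qquad \chi:=\mathbf 1_{m\ge3}.
\]
Let $\mathcal J$ consist of the following tuples:
\begin{itemize}
 \item the pairs $1\le j_1\le j_2\le N$, with $(1,1)$ replaced by $(0,0)$ when $m\ge3$;
 \item the tuples $2\le j_1\le\dots\le j_l\le N$ with $3\le l\le m$.
\end{itemize}
An \emph{item} is a row index $k\in\{1,\dots,M\}$ together with a tuple in $\mathcal J$. Its \emph{labels} are
\[
 j_1,\quad\max\{j_2,N+1-k\},\quad j_3,\ \dots,\ j_l,
\]
and the second of these is called \emph{marked}. For $0\le x_0\le x_1\le\dots\le x_N\le1$, put $y_j:=x_j-x_0$ and
\[
 \Psi_{M,N}(x):=MN+\sum_{j=1}^N\beta_jx_j-\chi\sum_{j=1}^{N_0}y_j
 +\sum_{\text{items}}\Bigl(1-mx_0-\sum_{\text{labels }j}y_j\Bigr)_+ .
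\]
Labels are counted with multiplicity. The central estimate, proved in \ref{app:val}, needs no restriction on $h$.

\begin{prop}\label{prop:val}
For all $M,N,h\ge1$, we have $\lct J\ge\min_x\Psi_{M,N}(x)$.
\end{prop}

\subsection*{Step 4: Minimization}
The following inequality is proved in \ref{app:count}.

\begin{prop}\label{prop:count}
If $(M,N,h)$ is $m$-admissible and $h\ge M+N-1$, then $\Psi_{M,N}\ge\Lambda_m(M,N,h)$.
\end{prop}

We reduce the other cases of \eqref{eq:goal} to this one, using $x_j\le1$.

If $h\le M-N$, then $N_0=0$ and all $\beta_j<0$. Hence $\Psi_{M,N}\ge MN+\sum_j\beta_j=Nh=\Lambda_m$.

If $h=N-M$, then $\beta_j\ge1$ for $j\le N_0$ and $\beta_j<0$ for $j>N_0$. Hence $\Psi_{M,N}\ge MN-M^2=Mh=\Lambda_m$. Lemma~\ref{lem:transpose} extends the bound $\lct I_m\ge Mh$ to $h<N-M$.

Finally, let $|M-N|<h\le M+N$. Put $d:=\lfloor(M+N-h)/2\rfloor$, $M':=M-d$ and $N':=N-d$. Then $M',N'\ge1$, the triple $(M',N',h)$ satisfies (a), and $h-M'-N'\in\{-1,0\}$. For $j>N'$ we have $\beta_j<0$, and
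\[
 MN+\sum_{j>N'}\beta_j=dh+M'N'=R(M,N,h).
\]
Keep only the items with $k>d$ whose tuples have entries at most $N'$. After shifting $k$ by $d$, these are the items for $(M',N')$, with the same labels. Therefore
\[
 \Psi_{M,N}\ge dh+\Psi_{M',N'}\ge dh+\Lambda_m(M',N',h)=\Lambda_m(M,N,h).
\]
This proves \eqref{eq:goal} and the Main Theorem. \qed

\section{Conclusion}\label{sec:concl}
For admissible widths, the local learning coefficient at $P_1$ depends on the activation function only through $m$. The loci where the rank condition of \cite{Ku} fails lower it exactly by the reduced-rank correction in \eqref{eq:main}.

We have not determined the coefficient for every width. Our argument leaves open the triples excluded from (a), the widths beyond (b) and (c), the case $\sigma'(0)=0$, and the multiplicity. It also leaves a gap of at most $h/2$ in $\lambda$ in Theorem~\ref{thm:global}(2) when $\Gamma>(M-1)h$.

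\appendix
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Verification of the Independence Assumption}
\begin{prop}\label{prop:indep}
Suppose that $X$ has a density that is positive near the origin.
\begin{itemize}
 \item[(1)] Let $\sigma$ be non-polynomial, and let $\xi_1,\dots,\xi_q\in\mathbb R^N$ be nonzero with $\xi_i\ne\pm\xi_j$ for $i\ne j$. Then the variables $\sigma^{(|g|)}(\xi_i^\top X)X^g$ with $|g|\le m$ are linearly independent modulo polynomials.
 \item[(2)] If $\sigma$ is a polynomial with at least four nonzero terms and the $b_i^*$ are linearly independent, then \eqref{eq:indep} is independent.
\end{itemize}
\end{prop}
\begin{proof}
Any linear relation holds identically near the origin.

(1) We follow the argument of \cite[Appendix A]{Ku}. Suppose that $\sum_{i,l}\sigma^{(l)}(\xi_i^\top x)p_{i,l}(x)$ is a polynomial, with $p_{i,l}$ homogeneous of degree $l$. Restrict to a line $x=su$ such that the numbers $\alpha_i=\xi_i^\top u$ are nonzero and have distinct absolute values. For infinitely many $n$, the coefficient of $s^n$ gives
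\[
 \sum_i\alpha_i^nq_i(n)=0,\qquad q_i(n):=\sum_l n(n-1)\cdots(n-l+1)\,\alpha_i^{-l}p_{i,l}(u).
\]
If some polynomial $q_i$ were nonzero, the one with largest $|\alpha_i|$ would dominate. Thus $p_{i,l}(u)=0$ on an open set of $u$, and all $p_{i,l}$ vanish.

(2) Choose coordinates with $z_i=b_i^{*\top}x$. Suppose that $\sum_i(\gamma_i\sigma(z_i)+\ell_i\sigma'(z_i))$, with $\ell_i$ linear, has terms only in degrees $1$ and $m$. Each degree $d>m$ occurring in $\sigma$ gives $\sum_iz_i^{d-1}(\gamma_iz_i+d\ell_i)=0$. As $d\ge3$, the summands have no monomial in common. So $\gamma_iz_i+d\ell_i=0$ for two values of $d$, and $\gamma_i=\ell_i=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:val}}\label{app:val}
When $m=2$, we first enlarge the problem. We allow $f$ a constant term, and we add a point $b_0$ with the equations $f(b_0)=0$. The substitution $f\mapsto f(b_0+\cdot)$, $b_i\mapsto b_i-b_0$ shows that the new ideal has threshold $M+\lct J$. For $m\ge3$ we change nothing.

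Let $v$ be a divisorial valuation of order $n>0$ along the resulting ideal. By \eqref{eq:lct}, it suffices to find $x$ with
\begin{equation}\label{eq:Bgoal}
 \mathcal A(v)\ge n\Psi_{M,N}(x)+(1-\chi)Mn.
\end{equation}

\subsection*{Derivations and the choice of a point}
Let $\OO$ be the valuation ring of $v$ and $\varpi$ a uniformizer. The value of $v$ on a vector is the minimum over its entries, and $\equiv$ denotes congruence modulo $\varpi^n$.

For a submodule $\mathcal L\subset\OO^d$, let $\col\mathcal L$ be the length of $\OO^d/\mathcal L$. We compute it block by block. It equals the colength of the projection to a first block of coordinates, plus the colength of the submodule on which that block vanishes.

Let $\DD$ be the $\OO$-module of $\mathbb C$-derivations $\partial$ of $\OO$ with $\partial\varpi\in\varpi\OO$. These satisfy $v(\partial z)\ge v(z)$ for all $z\in\OO$. In \'etale coordinates $\varpi,\xi_2,\dots,\xi_d$ along the divisor, $\DD$ has the basis $\varpi\,\partial/\partial\varpi$, $\partial/\partial\xi_2,\dots,\partial/\partial\xi_d$. Applying derivations to the ambient coordinates therefore embeds $\DD$ in $\OO^d$ with colength $1+v(\text{Jacobian})=\mathcal A(v)$. We write $\dot f$ and $\dot Q$ for the maps obtained by applying $\partial$ to the coefficients of $f$ and $Q$.

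For each point $b_i$ put
\[
 \TT_i:=\{\partial b_i:\partial\in\DD,\ \dot f=0\}+\varpi^n\OO^N.
\]
Let $p$ be a point $b_i$ whose module $\TT=\TT_i$ has least colength. Choose a basis $u_1,\dots,u_N$ of $\OO^N$ with
\[
 \TT=\bigoplus_j\OO\varpi^{e_j}u_j,\qquad 0\le e_1\le\dots\le e_N\le n,\qquad |e|:=\sum_{j\ge1} e_j.
\]
There are $h-\chi$ other points. Taking $(\partial p,\dot f)$ as the first block gives
\[
 \mathcal A(v)\ge(h-\chi)|e|+\col\{(\partial p,\dot f):\partial\in\DD\}.
\]
If $m\ge3$ and $v(p)\ge n$, this is at least $hNn=n\Psi_{M,N}(1,\dots,1)$, and we are done. Otherwise put $e_0:=v(p)$ for $m\ge3$ and $e_0:=0$ for $m=2$. Then $e_0\le e_1$. We prove \eqref{eq:Bgoal} with $x_j=e_j/n$.

Let $\DD':=\{\partial\in\DD:\partial\TT\subset\TT\}$. This is the kernel of the linear map $\partial\mapsto(\partial(\varpi^{e_j}u_j)\bmod\TT)_j$. The $j$-th component lies in $(\varpi^{e_j}\OO^N+\TT)/\TT$, which has length $\sum_{i>j}(e_i-e_j)$. Hence $\DD/\DD'$ has length at most $\sum_j(2j-N-1)e_j$, and
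\begin{equation}\label{eq:B1}
 \mathcal A(v)\ge\sum_{j=1}^N(h-\chi+N+1-2j)e_j+\col\mathcal L,\qquad
 \mathcal L:=\{(\partial p,\dot f):\partial\in\DD'\}.
\end{equation}

\subsection*{Conditions on the higher derivatives}
Put $L:=Df(p)$. Differentiating $f(p)\equiv0$ by derivations with $\dot f=0$ gives $L\TT\equiv0$. By row reduction, there is a basis $\alpha_1,\dots,\alpha_M$ of the dual of $\OO^M$ with $\alpha_kLu_j=0$ for $j>N+1-k$. Consequently
\begin{equation}\label{eq:B2}
 v(\alpha_kL)\ge n-z_k,\qquad z_k:=e_{(N+1-k)_+}.
\end{equation}

\begin{lem}\label{lem:key}
Let $l\ge2$. Let $\partial\in\DD'$ satisfy $\partial p=0$ and $D^i\dot f(p)=0$ for $1\le i<l$. Then, for $1\le j_1\le\dots\le j_l\le N$,
\[
 v\bigl(\alpha_kD^l\dot f(p)(u_{j_1},\dots,u_{j_l})\bigr)\ge n-\sum_{i=1}^le_{j_i}-(z_k-e_{j_2})_+ .
\]
\end{lem}
\begin{proof}
Choose $\partial_j\in\DD$ that kill the coefficients of $f$ and satisfy $\partial_jp\equiv\varpi^{e_j}u_j$. The map
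\[
 E:=\exp(s_1\partial_1)\cdots\exp(s_N\partial_N):\OO\to\OO[[s_1,\dots,s_N]]
\]
is a ring homomorphism. It fixes the coefficients of $f$ and preserves divisibility by powers of $\varpi$.

Write $\psi:=Ep=\sum_g\psi_gs^g$, so that $\psi_g=\partial_1^{g_1}\cdots\partial_N^{g_N}p/g!$. For $g\ne0$, let $\max g$ be the largest index in the support of $g$. The derivation with that index acts first, so $v(\psi_g)\ge e_{\max g}$.

We have $f(\psi)=E(f(p))\equiv0$. Applying $\partial$ to the coefficients, or differentiating in $s_i$, gives
\[
 \dot f(\psi)+Df(\psi)\,\partial\psi\equiv0,\qquad Df(\psi)\frac{\partial\psi}{\partial s_i}\equiv0.
\]
The vector $\partial\partial_jp$ lies in $\TT\cap\varpi^{e_j}\OO^N$. It therefore equals $\sum_i\gamma_{ji}\varpi^{e_i}u_i$ with $v(\gamma_{ji})\ge(e_j-e_i)_+$. Put
\[
 \varphi:=\partial\psi-\sum_{i,j}\gamma_{ji}s_j\frac{\partial\psi}{\partial s_i}.
\]
Then $\dot f(\psi)\equiv-Df(\psi)\varphi$, and the constant and linear coefficients of $\varphi$ are $\equiv0$.

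We claim that $v(\varphi_g)\ge e_{\max g}$. This is clear for $\partial\psi_g$. Each other term is an integer multiple of $\gamma_{ji}\psi_{g'}$, where $g'$ arises from $g$ by changing one index $j$ to $i$. If $j<\max g$, then $\max g'\ge\max g$. If $j=\max g$, the order is at least $(e_j-e_i)_++e_i\ge e_j$. This proves the claim.

Multiplying by $E\alpha_k$ gives
\[
 (E\alpha_k)\,\dot f(\psi)\equiv-E(\alpha_kL)\,\varphi .
\]
Compare the coefficients of $s_{j_1}\cdots s_{j_l}$. On the right, only the $\varphi_g$ with $|g|\ge2$ and $s^g$ dividing this monomial matter. All of these have $\max g\ge j_2$. By \eqref{eq:B2}, the coefficient has order at least $\min\{n,n-z_k+e_{j_2}\}$.

On the left, $\dot f(p)=\partial(f(p))\equiv0$ and the derivatives of orders $1,\dots,l-1$ vanish. The coefficient is thus congruent to a nonzero rational multiple of $\alpha_kD^l\dot f(p)(\varpi^{e_{j_1}}u_{j_1},\dots,\varpi^{e_{j_l}}u_{j_l})$. The lemma follows.
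\end{proof}

\subsection*{The case $m=2$}
Use the blocks $\partial p$, $\dot f(p)$, $D\dot f(p)$, $\dot Q$, in this order, and discard the contribution of the first. Once $\partial p=0$, we have $\dot f(p)\equiv0$, which contributes $Mn$.

Next, $D\dot f(p)=\partial L$. Since $L\TT\equiv0$ and $\partial\TT\subset\TT$, we get $(\partial L)\TT\equiv0$. This contributes $M(Nn-|e|)$.

For the last block, Lemma~\ref{lem:key} contributes
\[
 \sum_k\sum_{i\le j}\bigl(n-e_i-\max\{e_j,z_k\}\bigr)_+ .
\]
Adding these to \eqref{eq:B1} gives \eqref{eq:Bgoal}.

\subsection*{The case $m\ge3$}
Use the blocks $\partial p$, $D\dot f(p)$, $\dot Q$. Let $\delta\ge0$ be the least integer with $\varpi^\delta p\in\TT$, and put $\nu:=(n-me_0)_+$.

\emph{First block.} For $\partial\in\DD'$ we have $\partial p\in\varpi^{e_0}\OO^N\cap\varpi^{-\delta}\TT$. The contribution is at least
\begin{equation}\label{eq:B3}
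 |e|-\sum_{j=1}^N\min\{e_j-e_0,\delta\}.
\end{equation}

\emph{Second block.} Euler's identity gives $Lp=f(p)+(m-1)Q(p)$, so $v(Lp)\ge n-\nu$. Hence $L\TT^+\equiv0$ for $\TT^+:=\TT+\OO\varpi^\nu p$. This module has colength $|e|-(\delta-\nu)_+$. If $\partial p=0$, then $\partial$ preserves $\TT^+$, and so $(\partial L)\TT^+\equiv0$. The contribution is at least
\begin{equation}\label{eq:B4}
 M\bigl(Nn-|e|+(\delta-\nu)_+\bigr).
\end{equation}

\emph{Third block.} Now $\partial p=0$ and $D\dot f(p)=0$. Write $p=\varpi^{e_0}u$, and choose $j_0$ such that the $u_{j_0}$-coordinate of $u$ is a unit. Split $\dot Q$ into successive blocks $T_2,\dots,T_m$. Here $T_2:=D^2\dot Q(u)$, and for $l\ge3$ the block $T_l$ is the restriction of $D^l\dot Q(u)$ to the span of the $u_j$ with $j\ne j_0$.

Expand $\dot Q$ in the basis formed by $u$ and these $u_j$. Up to nonzero rational factors, $T_2$ lists the coefficients of degree at most $2$ in the coordinates along the $u_j$, and $T_l$ lists those of degree $l$. Hence the $T_l$ are coordinates on the module of all $\dot Q$. Moreover, if $T_2,\dots,T_{l-1}$ vanish, then $D^i\dot f(p)=0$ for $1\le i<l$.

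For $l\ge2$ we have $D^l\dot f(p)=\varpi^{(m-l)e_0}D^l\dot Q(u)$. By Lemma~\ref{lem:key}, the coordinate $\alpha_kT_l(u_{j_1},\dots,u_{j_l})$ contributes at least
\begin{equation}\label{eq:B5}
 n\Bigl(1-mx_0-y_{j_1}-y_{\max\{j_2,N+1-k\}}-y_{j_3}-\dots-y_{j_l}\Bigr)_+ .
\end{equation}
In the block $T_2$, replace the coordinates $\alpha_kT_2(u_{j_0},u_{j_0})$ by $\alpha_kT_2(u,u)=m(m-1)\alpha_k\dot Q(u)$. The choice of $j_0$ permits this. Since $(m-1)\dot Q(p)=-\dot f(p)\equiv0$, these $M$ coordinates contribute $M\nu$.

The quantity \eqref{eq:B5} is nonincreasing in each index, so its sum over the remaining coordinates is smallest when $j_0=1$. That sum is therefore at least $n$ times the sum in $\Psi_{M,N}$ over the items whose tuple is not $(0,0)$.

It remains to combine $M\nu$ with the terms involving $\delta$ in \eqref{eq:B3} and \eqref{eq:B4}. Pair row $k$ with the index $j=N+1-k$ when $k\le N$. This gives
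\[
 M\max\{\delta,\nu\}-\sum_{j=1}^N\min\{e_j-e_0,\delta\}
 \ge\sum_{k=1}^M(\nu-z_k+e_0)_+-\sum_{j=1}^{N_0}(e_j-e_0).
\]
The first sum on the right is $n$ times the sum over the items with tuple $(0,0)$. Adding all contributions to \eqref{eq:B1} gives \eqref{eq:Bgoal}. \qed

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}
Put $\Delta:=h-M-N\ge-1$ and
\[
 S(c):=c(\Delta+c),\qquad \Omega:=\min\{S(M),S(N)/m\}.
\]
Then $\Lambda_m=MN+\Omega$, and $S$ is nondecreasing on the nonnegative integers. For $0\le t\le N$ write $c:=N-t$, and define the budget
\[
 U_t:=\sum_{j>t}\beta_j-\chi(N_0-t)_+=S(c)-\chi(c-M)_+\ge0 .
\]
Give the items weights in $[0,1]$ with total $\Omega$, and let $V_t$ be the weighted number of labels exceeding $t$. Since $z_+\ge wz$ for $0\le w\le1$, summation by parts gives
\[
 \Psi_{M,N}-MN\ge S(N)x_0+\Omega(1-mx_0)+\sum_{t=0}^{N-1}(U_t-V_t)(y_{t+1}-y_t).
\]
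As $S(N)\ge m\Omega$, it suffices to find weights with $V_t\le U_t$ for all $t$. We may assume that $\Omega>0$.

\subsection*{Cases (a) and (b)}
We use only the pairs in $\mathcal J$. We treat $(0,0)$ as $(1,1)$, which can only increase the labels. Let $t_0$ be the least $t$ with $S(N-t)<\Omega$. Then $N_0<t_0\le N$. Put
\[
 \rho:=\max\{1,t_0-1\},\qquad \pi_i:=\frac{2(\rho+1-i)}{\rho(\rho+1)}\quad(1\le i\le\rho),\qquad \mu:=(M-N+t)_+ .
\]
For each $i\le\rho$, distribute the weight $\pi_i\Omega$ over the items with $j_1=i$, filling them in increasing order of the marked label.

For $t\ge\rho$, exactly $\mu(t+1-i)$ of these items have marked label at most $t$. This number is at least $\pi_i\mu t(\rho+1)/2$. Hence $V_t\le(\Omega-\mu t(\rho+1)/2)_+$, while $U_t=S(c)$. So the budgets with $t\ge\rho$ are respected provided that
\begin{equation}\label{eq:late}
 \Omega\le S(c)+\tfrac12\mu t(\rho+1)\qquad(t_0\le t\le N).
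\end{equation}
At $t=N$, this condition also ensures that there are enough items to carry the weight.

\emph{The budgets with $t<\rho$.} Put $w:=\rho-t$ and $\omega:=w(w+1)/(\rho(\rho+1))$. Then $V_t\le(1+\omega)\Omega$.

For $t=0$ we need $2\Omega\le S(N)-\chi N_0$. This is clear if $m=2$ or $N_0=0$. Otherwise it follows from $S(N)\ge3N_0$. Indeed, $S(N)\ge N(N-1)\ge3N_0$ for $N\ge3$. For $N=2$ we have $M=1$, and $\Omega>0$ forces $\Delta\ge0$, so $S(N)\ge4$.

If $0<t<\rho$, then $\rho=t_0-1\ge N_0$, and $q:=N-\rho$ satisfies $S(q)\ge\Omega>0$. In particular $\Delta+2q\ge2$. We have
\[
 U_t-\Omega\ge(S(q)-\Omega)+w(\Delta+2q-1-\chi N_0/\rho)+w(w+1),
\]
and at $w=\rho$ the right-hand side equals $U_0-\Omega$. Each of its three terms is nonnegative and at least $\omega$ times its value at $w=\rho$. Hence $U_t-\Omega\ge\omega(U_0-\Omega)\ge\omega\Omega$, as required.

It remains to check \eqref{eq:late}. In its range $\mu\ge1$, and $\rho+1\ge t_0$. When $M\le N$ we have $\Omega-S(c)\le S(M)-S(c)=\mu(h-t)$. Therefore
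\begin{equation}\label{eq:suff}
 \text{\eqref{eq:late} holds if } M\le N \text{ and } 2h\le t_0(t_0+2).
\end{equation}

\emph{Case (b).} Since $\Delta\ge0$, we have $S(c)\ge(c/N)^2S(N)$. Thus $t_0>(1-m^{-1/2})N$, and so $2h\le t_0^2\max\{1,M/N\}$. For $M\le N$, use \eqref{eq:suff}. For $M>N$ we have $\mu\ge t_0M/N$, so
\[
 \tfrac12\mu t(\rho+1)\ge th\ge S(N)-S(c)\ge\Omega-S(c).
\]

\emph{Case (a) with $M\ge N$.} Here $\Delta\in\{-1,0\}$ and $\mu t(\rho+1)/2\ge t^2$. The claim follows from
\[
 2S(c)+2t^2-S(N)=(c-t)(c-t+\Delta)\ge0.
\]

\emph{Case (a) with $M<N$ and $m\ge3$.} Now $(\rho+1)\mu\ge(N_0+1)\mu\ge N_0+\mu=t$, and
\[
 6S(c)+3t^2-2S(N)=(2c-t)(2c-t+2\Delta).
\]
This proves \eqref{eq:late} unless $\Delta=-1$ and $2c-t=1$, when the right-hand side is $-1$. In that case, if $\mu\ge2$, then $(N_0+1)\mu\ge t+1$, which more than makes up the deficit. If $\mu=1$, then $c=M-1$, and $t=N_0+1\ge2$ is odd. Thus $t\ge3$ and
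\[
 \Omega-S(c)\le S(c+1)-S(c)=t+1\le t^2/2.
\]

\emph{Case (a) with $M<N$ and $m=2$.} For $c\ge1$ we have $S(c)\ge\bigl(\frac{c-1}{N-1}\bigr)^2S(N)$. Hence $N-1<(2+\sqrt2)t_0$, and $h\le2N-1$ gives $h\le7t_0$. By \eqref{eq:suff}, it suffices that $t_0\ge12$. This holds if $N-M\ge11$, and also if $h\ge78$.

\subsection*{Case (c)}
Put $\rho:=\lfloor N/6\rfloor$ and $C:=\binom{\rho+m-1}{m}$, so that $2\Omega\le MC$. The tuples of $\mathcal J$ with entries at most $\rho$ correspond bijectively to the monomials of degree $m$ in $\rho$ variables. A monomial is sent to the list of its indices other than $1$, if there are at least two of them. It is sent to $(1,j)$ if $j$ is the only one, and to $(0,0)$ if there is none. In row $k$, give each of these tuples the weight $\Omega(2k-1)/(M^2C)\le1$.

For $t\ge\rho$, only marked labels in the rows $k\le c$ can exceed $t$. Thus $V_t=\Omega\min\{c,M\}^2/M^2$. If $c\le M$, put $q:=\min\{M,N\}$; then $U_t=S(c)\ge(c/q)^2S(q)\ge V_t$. If $c>M$, then $U_t\ge S(M)\ge\Omega$.

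For $t<\rho$, put $t':=\max\{t,1\}$, and let $Y$ count the indices of the monomial that are at most $t'$. We claim that its item has at most $m-Y/2$ labels exceeding $t$. In the first case of the bijection, the indices equal to $1$ are deleted, and among the others only the second smallest can be raised. In the other two cases there is at most one label exceeding $t$, except for $(1,j)$ at $t=0$. There we have two, and $2\le(m+1)/2=m-Y/2$. This proves the claim.

The mean of $Y$ over all monomials is $mt'/\rho$. Therefore
\[
 V_t\le S(N)\Bigl(1-\frac{t'}{2\rho}\Bigr)\le S(N)-3t'(\Delta+N)\le S(N)-t(\Delta+2N)-N\le U_t. \qquad\qed
\]

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
Fix a zero $P$ of $K$. Since $\sigma$ is odd, we may change the signs of pairs $(a_i,b_i)$. We do this so that input weights which agree up to sign are equal, and so that any weight equal to $\pm b_j^*$ is $b_j^*$. Group the units into clusters according to their common input weight $\xi$.

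By Proposition~\ref{prop:indep}(1), the output weights of a cluster with $\xi\ne0$ sum to $a_\xi^*$. Here $a_\xi^*:=a_j^*$ if $\xi=b_j^*$, in which case we call the cluster \emph{true}, and $a_\xi^*:=0$ otherwise. All $H^*$ true clusters occur. Write the size of a true cluster as $k+1$ and that of any other cluster as $k$. The numbers $k$ then sum to $h$.

Near $P$ write $b_i=\xi+c_i$, and expand to order $m$ in the $c_i$. Proposition~\ref{prop:indep}(1) provides dual functionals as in Step~2. Apply Lemma~\ref{lem:degen} with weight $1$ on the $c_i$ and weight $0$ on the output weights. It shows that $2\lambda_P$ is at least the sum, over the clusters, of the local thresholds of the ideals
\[
 \Bigl(\sum_ia_ic_i^g-a_\xi^*\mathbf 1_{g=0}\Bigr).
\]
Here $|g|\le m$ if $\xi\ne0$, and $|g|\in\{1,m\}$ if $\xi=0$.

For a cluster that is not true, this ideal contains $I_m(M,N,k)$. By \eqref{eq:goal} and Lemma~\ref{lem:transpose}, the cluster contributes at least $(k/h)\Lambda_m(M,N,h)$. Together with Step~1, this proves (1).

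For a true cluster with units $0,\dots,k$, choose output coordinates so that $a_\xi^*=\mathbf e_1$. The functions
\begin{equation}\label{eq:coords}
 \sum_ia_i-\mathbf e_1,\qquad \sum_ia_{1,i}c_i,\qquad a_i,\quad c_i-c_0\quad(1\le i\le k)
\end{equation}
are local coordinates. The first two groups, $M+N$ functions in all, lie in the ideal. The equations with $|g|\le2$ in rows $2,\dots,M$ generate an ideal that is unchanged when every $c_i$ is replaced by $c_i-c_0$. That ideal therefore contains $I_2(M-1,N,k)$ in the remaining coordinates. The cluster thus contributes at least $M+N+(k/h)\Lambda_2(M-1,N,h)$. Summing over the clusters gives the lower bound in (2).

For the upper bound, Step~1 leaves only $2\lambda_{P_2}\le r+\Gamma_2(M-1,N,h)$ to be shown. Use the coordinates \eqref{eq:coords} for the cluster of size $h+1$ at $P_2$. Require the first two groups, and the deviations of the other true units, to be $O(\varepsilon)$. Require also that $c_i-c_0=O(\varepsilon^{1/2})$, and that $\sum_{i\ge1}a_{l,i}(c_i-c_0)=O(\varepsilon)$ for $2\le l\le M$.

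Then $c_0=O(\varepsilon^{1/2})$ and $K=O(\varepsilon^2)$. As in Step~1, this set has volume $\varepsilon^{r+\Gamma_2(M-1,N,h)+o(1)}$. Finally, if $M>N$, then $\Gamma\le Nh\le(M-1)h$. \qed

\end{document}
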